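\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PMI}{\mathrm{PMI}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mom}[1]{[\![#1]\!]}

\title{RAND-WALK without a slow walk:\\ Sharp PMI formulas for arbitrary discourse dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RAND-WALK model of \citet{arora} explains why the pointwise mutual information (PMI) of two words is close to an inner product of word vectors. For $n$ words in dimension $d$, its analysis needs word vectors of length $O(\sqrt d)$ and a latent discourse vector that moves by $o(1/\sqrt d)$ per step.

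This paper removes the assumption on the motion. For every discourse process with uniform marginals, the PMI of all pairs of distinct words is, with high probability, an explicit bilinear form in the word vectors up to an error $O(\log n/d)$. This rate is optimal. The form is given by the lag covariance of the process, and it reduces to the inner product as soon as the steps are $o(1)$. The formulas extend to longer word vectors, up to a sharp threshold. We also approximate the PMI matrix in operator norm, and find that under mild conditions it has exactly $d+1$ large singular values.
\end{abstract}

\section{Introduction}

Many word embedding methods fit a low-rank matrix to a nonlinear transform of co-occurrence statistics. The standard transform is $\PMI(w,w')=\log\frac{p(w,w')}{p(w)p(w')}$ \citep{church}, which is also closely tied to word2vec \citep{levy} and GloVe \citep{glove}. Why should this matrix be close to low rank?

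\citet{arora} gave an answer through a generative model. A discourse vector walks on the unit sphere of $\R^d$, and at each step it emits one of $n\ge d$ words by a log-linear rule. The word vectors $v_w$ have random directions and length $O(\sqrt d)$. Their main theorem (Theorem 2.2, with Lemma 2.1) says that if the steps have length at most $\epsilon_2/\sqrt d$, then
\begin{equation}\label{eq:old}
\PMI(w,w')=\frac{\ip{v_w}{v_{w'}}}{d}\pm\Big(O(\epsilon_2)+\widetilde O(1/\sqrt n)+\widetilde O(1/d)\Big).
\end{equation}
For a typical pair the main term has size $1/\sqrt d$. So \eqref{eq:old} resolves such a pair only when the steps are $o(1/d)$, on a sphere of radius one.

We show that no bound on the steps is needed. Let $c,c'$ be the discourses at the two positions, with any joint law whose marginals are uniform. With high probability over the word vectors, all pairs $w\ne w'$ satisfy
\begin{equation}\label{eq:new}
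\PMI(w,w')=\frac{\ip{v_w}{Bv_{w'}}}{d}\pm O\Big(\frac{\log n}{d}\Big),\qquad B=d\,\E[c\,c'^{\top}].
\end{equation}
This is the bounded-length case of Theorem~\ref{thm:main} in Section~\ref{sec:model}. For the slow walks in \eqref{eq:old}, the matrix $B$ may be replaced by the identity, so the terms $O(\epsilon_2)$ and $\widetilde O(1/\sqrt n)$ both disappear. Section~\ref{sec:other} applies the theorem to long windows and relates it to other models. Section~\ref{sec:rank} proves a gap in the spectrum of the PMI matrix. Section~\ref{sec:opt} shows that neither the error rate nor our range of word lengths can be improved.

\subsection{Related work}

The closest results after \citet{arora} concern slow autoregressive walks, with steps of order $\sqrt{\log n}/d$ in our notation. \citet{lu} allow dependent Gaussian word vectors, and show that PMI is within $O(\sqrt{\log n/d})$ of the prior covariance of the words. \citet{xu} treat deterministic vectors and obtain the inner product times a scalar that depends on the window. Their error is of the order of the square of their bound on $\max_w|v_w|^2/d$. It is small for short vectors, but of constant order at the scale $|v_w|\asymp\sqrt d$ considered here.

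\citet{khalife} prove concentration of the partition function under weaker assumptions on the prior, and they question the fit of \eqref{eq:old} to data. Slow-walk analyses of statistics of three or more words appear in \citet{bollegala} and \citet{frandsen}. \citet{hashimoto} study a different model, in which the walk is on the words themselves. We know of no earlier result for unrestricted discourse dynamics.

Our tools come from elsewhere. Combining spherical harmonics with hypercontractivity follows \citet{klartag}, who adapted an idea of \citet{kkl}; Lemma~\ref{lem:neutral} is an instance of that method. Splitting a kernel matrix by polynomial degree is familiar from \citet{elkaroui} and \citet{ghorbani}. The partition function resembles that of the random energy model \citep{derrida}, for which truncation and fractional moments are standard \citep{benarous}. The integration by parts in Appendix~\ref{app:opt} is a spherical version of a common device in spin glass theory.

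\subsection{Benefits of averaging over the word vectors}

The proof of \eqref{eq:old} bounds $\ip{v_w}{c'-c}$ by $|v_w||c'-c|$, as if every step pointed along every word. It also replaces the partition function by a constant for each discourse separately. Both steps ignore cancellation. We first integrate over the discourses, and only then use the randomness of the words. A random word vector is much less sensitive to the nonlinear part of the dynamics than to the linear part, and this is why only $B$ appears in \eqref{eq:new}. The low rank of PMI in this model therefore comes from the isotropy of the words, whatever the speed of the walk.

\section{The generative model and its word statistics}\label{sec:model}

Given the discourse vectors, words are emitted independently. A discourse $c$ emits $w$ with probability
\[
p(w\mid c)=\frac{\exp\ip{v_w}{c}}{Z_c},\qquad Z_c=\sum_u\exp\ip{v_u}{c}.
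\]
Let $\sigma$ be the uniform distribution on the unit sphere of $\R^d$, and let $n,d\ge3$. The pair $(c,c')$ has an \emph{arbitrary} joint law with both marginals equal to $\sigma$. Put
\[
p(w)=\E\,p(w\mid c),\qquad p(w,w')=\E\big[p(w\mid c)\,p(w'\mid c')\big],\qquad B=d\,\E[c\,c'^\top].
\]
We write $|\cdot|$ for Euclidean length and $\|\cdot\|$ for operator norm. By Cauchy--Schwarz, $\|B\|\le1$.

\paragraph{Model details.}
The word vectors are $v_w=r_w\theta_w$. The lengths are arbitrary numbers with $0\le r_w\le K\sqrt d$, where $K\ge1$ may grow with $n$. The directions $\theta_w$ are drawn independently from $\sigma$, after the lengths and the law of $(c,c')$ have been fixed. The prior of \citet{arora} is a standard Gaussian vector times an independent scalar bounded by a constant $\kappa\ge1$. Conditioned on the lengths it has our form, with $K=2\kappa$ except with probability $ne^{-d/2}$.

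Define
\[
M(r)=\int e^{r\ip{\theta}{c}}\,d\sigma(c)\quad(|\theta|=1),\qquad Z=\int Z_c\,d\sigma(c)=\sum_wM(r_w)\ge n.
\]
Thus $Z$ depends only on the lengths. Our error parameters are
\begin{equation}\label{eq:eps}
\rho=\min_{0\le\alpha\le1}Z^{-\alpha}e^{(\alpha+\alpha^2/2)K^2},\qquad
\epsilon=\Big(\frac{K^4}{d}+\rho\Big)\log n .
\end{equation}
Taking $\alpha=1$ gives $\rho\le e^{3K^2/2}/n$. Hence \emph{for bounded $K$ and $d\le n$, we have $\epsilon=O(\log n/d)$.} Below, $\epsilon_0>0$ is a sufficiently small absolute constant, $C$ denotes absolute constants, and $C_K$ denotes constants that depend only on $K$.

We first remove the partition function. For bounded $K$ and $d\le n$ the next lemma does so at a cost of $O(\log n/\sqrt{nd})$, where the pointwise replacement costs $\widetilde O(1/\sqrt n)$. All proofs are given in full in the appendices.

\begin{lem}[Averaging out the partition function]\label{lem:Z}
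Suppose $\epsilon\le\epsilon_0$, and let $\epsilon_*=(K^2\sqrt{\rho/d}+\rho)\log n\le2\epsilon$. With probability at least $1-n^{-7}$, for all $w\ne w'$,
\begin{align*}
\log p(w,w')&=\log\E\exp\big(\ip{v_w}{c}+\ip{v_{w'}}{c'}\big)-2\log Z\pm C\epsilon_*,\\
\log p(w)&=\log M(r_w)-\log Z\pm C\epsilon_* .
\end{align*}
The first formula also holds for $w=w'$, with $C_K$ in place of $C$.
\end{lem}

\begin{thm}\label{thm:main}
Suppose $\epsilon\le\epsilon_0$. For every joint law of $(c,c')$ with uniform marginals, with probability at least $1-n^{-7}$ over the word directions, all pairs $w\neq w'$ satisfy
\begin{align}
\log p(w,w')&=\frac{|v_w|^2+2\ip{v_w}{Bv_{w'}}+|v_{w'}|^2}{2d}-2\log Z\pm C\epsilon,\label{eq:pair}\\
\log p(w)&=\frac{|v_w|^2}{2d}-\log Z\pm C\epsilon,\label{eq:single}\\
\PMI(w,w')&=\frac{\ip{v_w}{Bv_{w'}}}{d}\pm C\epsilon.\label{eq:pmi}
\end{align}
\end{thm}

\noindent{\bf Remark 1.} The process need not be Markov, reversible, rotation invariant or mixing. If the lengths and $\|B\|_F$ are of order $\sqrt d$, the main term of \eqref{eq:pmi} has standard deviation of order $1/\sqrt d$. It then dominates the error whenever $\log^2n\ll d\le n$.

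\medskip\noindent{\bf Remark 2.} For bounded $K$, all word frequencies are within a constant factor of each other. The theorem allows a polynomial range. If $\log Z\ge\beta K^2$ for a fixed $\beta\in(1,2]$, then $\alpha=\beta-1$ gives $\rho\le n^{-(\beta-1)^2/4}$. In that case $\epsilon\to0$ as $n\to\infty$, provided $K^4\log n=o(d)$. Theorem~\ref{thm:threshold} shows that $K^2=\log Z$ is the exact threshold.

\medskip\noindent{\bf Remark 3.} When the steps are short on average, $B$ can be replaced by the identity, as follows.

\begin{cor}\label{cor:slow}
Suppose $\epsilon\le\epsilon_0$, and let $\eta^2=\E|c-c'|^2$. With probability at least $1-n^{-7}$, for all $w,w'$,
\[
\log p(w,w')=\frac{|v_w+v_{w'}|^2}{2d}-2\log Z\pm\epsilon',\qquad
\PMI(w,w')=\frac{\ip{v_w}{v_{w'}}}{d}\pm\epsilon',
\]
where $\epsilon'=C(\epsilon+K^2\eta\sqrt{\log n/d})$ if $w\ne w'$, and $\epsilon'=C_K(\epsilon+\eta^2)$ if $w=w'$.
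\end{cor}

In the setting of \eqref{eq:old} we have $\eta\le\epsilon_2/\sqrt d$. The error is then $O(\log n/d)$ for all pairs, even if $\epsilon_2$ is as large as $\sqrt{\log n}$, where \eqref{eq:old} is vacuous. The older bound can be the smaller one only when $\epsilon_2+1/\sqrt n=O(\log n/d)$, and then by a factor of at most $O(\log n)$.

The condition $\eta\to0$ is exactly what the inner product needs. For independent uniform directions, the proof of the corollary gives
\begin{equation}\label{eq:rel}
\frac{\eta^4}{4}\le\frac{\E\ip{\theta}{(I-B)\theta'}^2}{\E\ip{\theta}{\theta'}^2}=\frac{\|I-B\|_F^2}{d}\le\eta^2 .
\end{equation}

\subsection{Proof sketches}

\paragraph{Proof sketch of Theorem~\ref{thm:main}.}
Let $f_w(c)=e^{\ip{v_w}{c}}/M(r_w)$ and $(Pg)(c)=\E[g(c')\mid c]$. By Lemma~\ref{lem:Z}, PMI is close to $\log\int f_w\,Pf_{w'}\,d\sigma$. Expand both functions in spherical harmonics. The operator $P$ may mix the positive degrees, but it is a contraction. So in each term we freeze the word of lower degree and use the randomness of the other word. By hypercontractivity, the terms whose larger degree is $m$ contribute $O(\delta^m)$, where $\delta\asymp K^2\sqrt{\log n/d}$. The term $m=1$ gives the bilinear form, and the others sum to $O(\delta^2)$.

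\paragraph{Proof sketch of Lemma~\ref{lem:Z}.}
Truncate the summands of $Z_c/Z$ and expand $Z/Z_c$ to second order. The quadratic term is $O(\rho\log n)$. The linear term is larger pointwise, but it enters only through its integral against a density that depends on $v_w$ and $v_{w'}$. Every other word is almost uncorrelated with that density, which gains a factor $\delta$.

\subsection{Weakening the prior}

The theorem of \citet{arora} is stated for any word vectors whose partition function concentrates. Our result also has a deterministic version, in mean square over pairs. Let $\zeta^2=\int(Z_c/Z-1)^2d\sigma$, and let $\mu$ be the least number such that
\[
\frac1n\sum_w\ip{\theta_w}{S\theta_w}^2\le\mu^2\|S\|_F^2\qquad\text{for all symmetric $S$ with $\tr S=0$.}
\]
Both quantities can be evaluated for given vectors. Under the prior, with bounded $K$ and $d\le n$, we have $\E\zeta^2=O(1/n)$ by independence, and $\mu=O(1/d+\sqrt{\log n/n})$ with high probability by \eqref{eq:chernoff}.

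\begin{thm}\label{thm:det}
Let the $v_w$ be any nonzero vectors of length at most $K\sqrt d$. For every joint law of $(c,c')$ with uniform marginals, even one that depends on these vectors,
\[
\bigg(\frac1{n^2}\sum_{w,w'}\Big(\PMI(w,w')-\frac{\ip{v_w}{Bv_{w'}}}{d}\Big)^2\bigg)^{1/2}\le C_K\Big(\mu+\zeta+\frac1d\Big).
\]
\end{thm}

\section{Windows and relationship to other models}\label{sec:other}

\paragraph{Windows of any size.}
Let $(c_t)$ be any process with uniform marginals. Choose an ordered pair of distinct positions $(s,t)$ from any distribution, independently of the text. Then $(c_s,c_t)$ has uniform marginals, so Theorem~\ref{thm:main} applies, with $B$ the average of the matrices $d\,\E[c_sc_t^\top]$. The error bound does not depend on the size or the weighting of the window. In \citet{arora} it grows with the window.

For a rotation invariant Markov kernel, $\E[c_{t+1}\mid c_t]=\lambda c_t$ for a scalar $\lambda$, so $B=\E[\lambda^{|s-t|}]\,I$. PMI is then a multiple of the inner product at every speed, up to the same error. \citet{xu} found a factor of this kind for their slow Gaussian walk.

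\paragraph{Word vectors and context vectors.}
For a symmetric window, $B$ is symmetric. Write $B=|B|^{1/2}J|B|^{1/2}$, where $|B|=(B^2)^{1/2}$ and $J$ is symmetric and orthogonal. With $u_w=|B|^{1/2}v_w/\sqrt d$, equation \eqref{eq:pmi} becomes $\PMI(w,w')=\ip{u_w}{Ju_{w'}}\pm C\epsilon$. This has two vectors per word, as in word2vec and GloVe, and one is a reflection of the other. \citet{assylbekov} arrived at such a reflection in a different model, which assumes an orthogonal map between the two sets of vectors. They and \citet{khalife} observe that empirical PMI matrices are not positive semidefinite, unlike the main term of \eqref{eq:old}. The main term of \eqref{eq:new} has no such restriction, since $c'=Jc$ gives $B=J$.

\section{Explaining the low rank of the PMI matrix}\label{sec:rank}

Let $V$ be the $n\times d$ matrix with rows $v_w$. The nonzero singular values of $VV^\top/d$ are of order $n/d$. An entrywise error of $1/d$ can also have operator norm $n/d$. So neither \eqref{eq:old} nor \eqref{eq:new} implies a gap in the spectrum. In fact the error does contain a component of this size, but that component has rank one.

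\begin{thm}[Spectral approximation]\label{thm:spec}
Suppose $\epsilon\le\epsilon_0$ and $d\le n$, and let $y_w=|v_w|^2/d$. With probability at least $1-n^{-7}$,
\[
\Big\|\PMI-\frac{VBV^\top}{d}+\frac{\|B\|_F^2}{2d^2}\,yy^\top\Big\|\le C_K\,\frac nd\Big(\frac{\log^{3/2}n}{\sqrt d}+\sqrt{\frac dn}\,\log n\Big).
\]
Suppose further that $K$ is bounded, that $\log^3n\ll d\ll n/\log^2n$, and that the $y_w$ and the singular values of $B$ are bounded away from zero. Then, with probability tending to one, the PMI matrix has $d+1$ singular values of order $n/d$, and all the others are $o(n/d)$.
\end{thm}

By \eqref{eq:single}, the extra direction $y$ is an affine function of log frequency, up to $O(\epsilon)$ in each entry. This may be compared with the empirical finding of \citet{mu} that leading directions of trained embeddings encode frequency.

\section{Optimality}\label{sec:opt}

In this section $n\to\infty$, and the conclusions hold with probability tending to one. The first result shows that the rate in Theorem~\ref{thm:main} is attained, including the logarithm and the power of $K$. It applies, for example, when $K=1$ and $\log n\ll d\ll n$.

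\begin{thm}[The error rate]\label{thm:lower}
Let all lengths equal $K\sqrt d$, and suppose $\epsilon\to0$ and $\rho=o(K^4/d)$. Let $c'=c$ with probability $1/2$, and let $c'$ be independent of $c$ otherwise. For every nonrandom matrix $B'$,
\[
\max_{w\ne w'}\Big|\PMI(w,w')-\frac{\ip{v_w}{B'v_{w'}}}{d}\Big|\ge\frac{K^4\log n}{100\,d}.
\]
\end{thm}

The second result complements Remark 2. Beyond the threshold the formulas fail even for a motionless walk.

\begin{thm}[The length threshold]\label{thm:threshold}
Fix $\beta\in(1,2)$. Suppose $c'=c$, $\max_wr_w=K\sqrt d$, $K^2\ge\beta\log Z$ and $K^4\log n=o(d)$. Then the error in \eqref{eq:pair} or \eqref{eq:single} exceeds a constant $\gamma(\beta)>0$ for some $w\ne w'$.
\end{thm}

For equal lengths the threshold is $K^2=2\log n$, the freezing point of the random energy model. For a power law with exponent $a$, equation \eqref{eq:single} suggests giving the $k$th word the squared length $2ad\log(n/k)$. If $d\gg\log^3n$, then $K^2=2a\log n$ and $\log Z\sim\max(1,a)\log n$. So the formulas hold with vanishing error for $a<1/2$, and they can fail for every $a>1/2$. In particular, with these lengths they do not extend to the whole vocabulary at Zipf's exponent $a=1$.

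\section{Conclusions}

The closed-form word statistics of RAND-WALK hold for every discourse process with uniform marginals, once the inner product is replaced by the lag covariance form. The error rate and the admissible word lengths are both sharp. These are statements about the model. We have not optimized the constants or tested the predictions on a corpus. It remains open to find the correct formulas beyond the length threshold, and to treat nonuniform discourse distributions.

\appendix

\section{Proof of the main theorem}\label{app:main}

We first prove Theorem~\ref{thm:main} and Corollary~\ref{cor:slow} from Lemma~\ref{lem:Z}. That lemma is proved in Section~\ref{app:Z}.

\paragraph{Conventions.}
Put $q=10\log n$ and $\delta=K^2\sqrt{q/d}$. Then $\delta^2+q\rho=10\epsilon$ and $\delta\sqrt{q\rho}+q\rho=10\epsilon_*$. We take $\epsilon_0$ small enough that $\epsilon\le\epsilon_0$ implies $\delta\le1/6$.

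For functions on the sphere, $\int$, $\ip{\cdot}{\cdot}$ and $\|\cdot\|_p$ refer to $\sigma$. Expectation over the word directions is $\E_\theta$, and $\mom{X}=(\E_\theta|X|^q)^{1/q}$. An event is \emph{likely} if it fails with probability $O(n^{-10})$. By Markov's inequality, $|X|\le e\mom X$ is likely. We will see that $\epsilon\le\epsilon_0$ forces $n$ to be large, so that $O(n^2)$ likely events hold together with probability at least $1-n^{-7}$. It therefore suffices to treat one pair of words at a time.

Let
\[
f_v(c)=\frac{e^{\ip vc}}{M(|v|)},\qquad f_w=f_{v_w},\qquad \pi_w=\frac{M(r_w)}Z,\qquad z(c)=\frac{Z_c}Z=\sum_u\pi_uf_u(c).
\]
Then $\int f_v=\int z=\sum_u\pi_u=1$. The operator $(Pg)(c)=\E[g(c')\mid c]$ and its adjoint $(P^*g)(c')=\E[g(c)\mid c']$ preserve positivity, constants and integrals, and they contract every $L^p$. Set
\[
D_{ww'}=\ip{f_w}{Pf_{w'}},\qquad R_{ww'}=\frac{p(w,w')}{\pi_w\pi_{w'}}=\E\frac{f_w(c)f_{w'}(c')}{z(c)z(c')},\qquad x_{ww'}=\frac{\ip{v_w}{Bv_{w'}}}d .
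\]
We drop the subscripts when the pair is fixed.

\paragraph{Elementary bounds.}
Write $d_k=d(d+2)\cdots(d+2k-2)$, with $d_0=1$. The moments of $\sigma$ give $M(r)=\sum_k(r^2/2)^k/(k!\,d_k)$. Thus $M(r)=e^t\,\E\prod_{0\le i<N}(1+2i/d)^{-1}$, where $N$ is Poisson with mean $t=r^2/(2d)$. The product lies between $e^{-N(N-1)/d}$ and $1$, so Jensen's inequality yields
\begin{equation}\label{eq:M}
\frac{r^2}{2d}-\frac{r^4}{4d^3}\le\log M(r)\le\frac{r^2}{2d}.
\end{equation}
Also $M\ge1$, and $1/z\le\sum_u\pi_u/f_u$ by convexity. Hence for $p\ge1$,
\begin{equation}\label{eq:Lp}
\|f_w\|_p\le e^{pK^2/2},\qquad\|1/z\|_p\le e^{(p+1)K^2/2}.
\end{equation}
It follows that for all word vectors and all $w,w'$,
\begin{equation}\label{eq:crude}
D_{ww'},\ R_{ww'},\ p(w)/\pi_w\ \in\ [e^{-K^2},e^{9K^2}].
\end{equation}
The upper bounds come from H\"older's inequality. The lower bounds come from Jensen's inequality, since $\int\log f_w\ge-K^2/2$ and $\int\log z\le0$.

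By \eqref{eq:M}, $Z\le ne^{K^2/2}$. If $\alpha$ attains the minimum in \eqref{eq:eps}, then $\rho\ge(e^{K^2}/Z)^\alpha\ge1/n$, and $\rho<1$ forces $Z>e^{K^2}$. So $\epsilon\le\epsilon_0$ implies
\begin{equation}\label{eq:Kn}
\rho\ge1/n,\qquad(\log n)/n\le\epsilon_0,\qquad K^2\le2\log n .
\end{equation}

\paragraph{Standard tools.}
Let $H_k$ be the space of spherical harmonics of degree $k$. Its dimension satisfies $N_k\le\binom{d+k-1}{k}\le d_k/k!$. Let $g^{(k)}$ be the projection of $g$ on $H_k$, and let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$. We use the following facts.
\begin{enumerate}
\item[(T1)] \citep[Chapter 2]{atkinson}. The reproducing kernel of $H_k$ is $N_kQ_k(\ip\theta c)$. By the Funk--Hecke formula, $\ip{f_{r\theta}}{Y}=\lambda_k(r)Y(\theta)$ for $Y\in H_k$. Here $\lambda_k(r)=I_{d/2-1+k}(r)/I_{d/2-1}(r)$, where $I_\nu$ is the modified Bessel function.
\item[(T2)] Hypercontractivity \citep{beckner}. If $Y\in H_k$ and $p\ge2$, then $\|Y\|_p\le(p-1)^{k/2}\|Y\|_2$.
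\item[(T3)] Independent centered vectors $X_u$ in a Hilbert space satisfy $\mom{\sum_uX_u}\le C\sqrt q\,(\sum_u\mom{X_u}^2)^{1/2}$. This follows from symmetrization and the inequalities of Khintchine--Kahane and Minkowski.
\item[(T4)] L\'evy concentration. If $g$ is $L$-Lipschitz on the sphere, then $g(\theta)\le\int g+CL\sqrt{q/d}$ is likely.
\end{enumerate}

\begin{lem}\label{lem:degree}
Let $v=r\theta$ with $\theta\sim\sigma$ and $r\le L\sqrt d$. For $k\ge1$ and every fixed $h\in L^2$,
\[
\|f_v^{(k)}\|_2^2\le\frac{L^{2k}}{k!},\qquad\mom{\ip{f_v^{(k)}}h}\le\big(L\sqrt{q/d}\big)^k\,\|h^{(k)}\|_2 .
\]
Moreover $f_v^{(1)}(c)=(1-\lambda_2(r))\ip vc$, and $0\le\lambda_2(r)\le\min(1,L^2/d)$.
\end{lem}
\begin{proof}
Comparing the series $I_\nu(r)=\sum_j(r/2)^{2j+\nu}/(j!\,\Gamma(j+\nu+1))$ term by term gives $0\le\lambda_k\le r^k/d_k\le(L/\sqrt d)^k$. By (T1), $\|f_v^{(k)}\|_2^2=\lambda_k^2N_k\le r^{2k}/(k!\,d_k)\le L^{2k}/k!$. Also $\ip{f_v^{(k)}}h=\lambda_kh^{(k)}(\theta)$, so (T2) gives the second bound. Finally, $f_v^{(1)}(c)=d\lambda_1\ip\theta c$, and the recurrence $I_{\nu-1}-I_{\nu+1}=(2\nu/r)I_\nu$ at $\nu=d/2$ reads $1-\lambda_2=d\lambda_1/r\ge0$.
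\end{proof}

Write $g^{[m]}=g^{(1)}+\dots+g^{(m)}$, with $g^{[0]}=0$. Since $P$ and $P^*$ fix constants, grouping the terms of $D$ by their larger degree gives
\begin{equation}\label{eq:expand}
D=1+\sum_{m\ge1}T_m,\qquad T_m=\ip{f_w^{(m)}}{Pf_{w'}^{[m]}}+\ip{P^*f_w^{[m-1]}}{f_{w'}^{(m)}} .
\end{equation}
By Lemma~\ref{lem:degree}, $T_1=(1-\lambda_2(r_w))(1-\lambda_2(r_{w'}))\,x$. Therefore
\begin{equation}\label{eq:T1}
|T_1-x|\le2K^2|x|/d.
\end{equation}

\begin{lem}\label{lem:D}
Let $w\ne w'$ and $\delta\le1/6$. It is likely that $|x|\le e\delta$, $|T_2|\le C\delta^2$ and $D=1+x+T_2\pm C\delta^3$.
\end{lem}
\begin{proof}
As $K\ge1$, we have $\|f_u^{[m]}\|_2^2\le\sum_{k=1}^mK^{2k}/k!\le(e-1)K^{2m}$ for every word $u$. Apply Lemma~\ref{lem:degree} to the first term of $T_m$ conditionally on $\theta_{w'}$, and to the second term conditionally on $\theta_w$. Since $P$ and $P^*$ are contractions,
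\[
\mom{T_m}\le2\big(K\sqrt{q/d}\big)^m\sqrt{e-1}\,K^m\le3\delta^m.
\]
Hence $\mom{\sum_{m\ge3}T_m}\le4\delta^3$. Given $\theta_{w'}$, the variable $x$ is linear in $\theta_w$ with $L^2$ norm at most $K^2/\sqrt d$. So $\mom x\le\delta$ by (T2). Now use Markov's inequality, \eqref{eq:T1} and $K^2/d\le\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:Z} says that $\log p(w,w')=\log\pi_w+\log\pi_{w'}+\log D\pm C\epsilon_*$ and $\log p(w)=\log\pi_w\pm C\epsilon_*$. By \eqref{eq:M}, $\log\pi_w=r_w^2/(2d)-\log Z\pm K^4/d$. By Lemma~\ref{lem:D}, $\log D=x\pm C\delta^2$ is likely. All these errors are $O(\epsilon)$, which proves \eqref{eq:pair} and \eqref{eq:single}. Subtracting gives \eqref{eq:pmi}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
Let $\Delta=I-B$. Then $\|\Delta\|\le2$ and $\tr\Delta=d(1-\E\ip c{c'})=d\eta^2/2$. Since $\|B\|_F^2\le d$,
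\[
(\tr\Delta)^2/d\le\|\Delta\|_F^2=d-2\tr B+\|B\|_F^2\le2\tr\Delta=d\eta^2 .
\]
This proves \eqref{eq:rel} and shows that $\E_\theta|\Delta\theta_{w'}|\le\eta$. By (T4), $|\Delta\theta_{w'}|\le\eta+C\sqrt{q/d}$ is likely. For $w\neq w'$, (T2) makes $|\ip{\theta_w}{\Delta\theta_{w'}}|\le e\sqrt{q/d}\,|\Delta\theta_{w'}|$ likely. So replacing $B$ by $I$ costs at most $CK^2(\eta\sqrt{q/d}+q/d)$, as required.

Now let $w=w'$ and $r=r_w$. By the series for $M$, the function $\phi(t)=M(r\sqrt t)$ has derivative at most $C_K$ on $[0,4]$. So for unit vectors $a,a'$,
\begin{equation}\label{eq:lip}
\int\big(e^{r\ip as}-e^{r\ip{a'}s}\big)^2d\sigma(s)=2\phi(4)-2\phi(4-|a-a'|^2)\le C_K|a-a'|^2 .
\end{equation}
Let $\mathcal E(g)=\frac12\E(g(c)-g(c'))^2=\|g\|_2^2-\ip g{Pg}$. Its square root is a seminorm bounded by $\sqrt2\|g\|_2$. By \eqref{eq:lip}, the map $\theta\mapsto\mathcal E(f_{r\theta})^{1/2}$ is therefore $C_K$-Lipschitz. By \eqref{eq:lip} with $(a,a')=(c,c')$, its mean square is at most $C_K\eta^2$. So (T4) makes $\mathcal E(f_w)\le C_K(\eta^2+q/d)$ likely. Since $D_{ww}=M(2r)/M(r)^2-\mathcal E(f_w)$, the bounds \eqref{eq:M} and \eqref{eq:crude} give $\log D_{ww}=r^2/d\pm C_K(\eta^2+q/d)$. Lemma~\ref{lem:Z} finishes the proof.
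\end{proof}

\subsection{Analyzing the partition function}\label{app:Z}

The next lemma says that a random word is almost uncorrelated with a fixed function, even one whose $L^2$ norm is exponentially larger than its $L^1$ norm.

\begin{lem}\label{lem:neutral}
Let $h$ be fixed, with $\|h\|_1\le A$ and $\|h\|_2\le Ae^{4K^2}$. Let $v=r\theta$ with $\theta\sim\sigma$ and $r\le2K\sqrt d$. If $\delta\le1/6$, then $\mom{\ip{f_v}h-\int h}\le CA\delta$.
\end{lem}
\begin{proof}
Let $p=2K^2\ge2$, with conjugate exponent $p'$. Interpolation gives $\|h\|_{p'}\le\|h\|_1^{1-2/p}\|h\|_2^{2/p}\le e^4A$. By H\"older's inequality and (T2),
\[
\|h^{(k)}\|_2^2=\ip h{h^{(k)}}\le e^4A\,p^{k/2}\|h^{(k)}\|_2 .
\]
So $\|h^{(k)}\|_2\le e^4A(\sqrt2K)^k$. Lemma~\ref{lem:degree} with $L=2K$ bounds the moment by $e^4A\sum_{k\ge1}(2\sqrt2\,\delta)^k\le CA\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
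Fix $w\ne w'$. By Lemma~\ref{lem:D}, $D\in[1/2,2]$ is likely. For the first formula it thus suffices to show that $|R-D|\le C\epsilon_*$ is likely.

\medskip\noindent\emph{Step 1: truncation.}
Let $\alpha$ attain the minimum in \eqref{eq:eps}. Define
\[
b_u=\pi_uf_u=e^{\ip{v_u}{\cdot}}/Z,\qquad a_u=\min(b_u,2),\qquad\xi=\sum_u(a_u-\pi_u),\qquad m_u=\int b_u^{1+\alpha}.
\]
Pointwise,
\begin{equation}\label{eq:ab}
a_u\le2b_u^\alpha,\qquad a_u^2\le2b_u^{1+\alpha},\qquad0\le b_u-a_u\le b_u^{1+\alpha}.
\end{equation}
By \eqref{eq:M}, $m_u/\pi_u=Z^{-\alpha}M((1+\alpha)r_u)/M(r_u)\le\rho\,e^{K^4/(4d)}$. By Jensen's inequality, $\pi_u^2\le\pi_u^{1+\alpha}\le m_u$. Hence
\begin{equation}\label{eq:m}
m_u\le2\rho\pi_u,\qquad\pi_u\le2\rho .
\end{equation}

\noindent\emph{Step 2: linearization.}
Let $G=\{c:z(c)<1/2\}$. Write $z,\xi$ for the values at $c$, and $z',\xi'$ for the values at $c'$. We claim that
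\[
\Big|\frac1{zz'}-(1-\xi-\xi')\Big|\le C(\xi^2+\xi'^2)+\frac{\mathbf 1\{c\in G\text{ or }c'\in G\}}{zz'} .
\]
If $|\xi|,|\xi'|\le1/2$, then no summand was truncated, so $z=1+\xi$ and $z'=1+\xi'$, and Taylor's theorem applies. Otherwise $5+|\xi|+|\xi'|\le C(\xi^2+\xi'^2)$, and $1/(zz')\le4$ unless $c$ or $c'$ lies in $G$. This proves the claim.

Multiply by $f_w(c)f_{w'}(c')$ and take the expectation. With $h=f_w\,Pf_{w'}$ and $h'=f_{w'}\,P^*f_w$, we get
\begin{equation}\label{eq:RD}
|R-D|\le\Big|\int\xi h\Big|+\Big|\int\xi h'\Big|+C\int\xi^2(h+h')+e^{11K^2}(2\sigma(G))^{1/5}.
\end{equation}
The last term comes from H\"older's inequality with five equal exponents and \eqref{eq:Lp}. By symmetry we need only treat $h$. Note that $h\ge0$, $\int h=D$ and $\|h\|_2\le\|f_w\|_4\|f_{w'}\|_4\le e^{4K^2}$. Split $\xi=\xi_0+\xi_1$, where $\xi_0$ consists of the terms $u\in\{w,w'\}$.

\medskip\noindent\emph{Step 3: the words $w$ and $w'$.}
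By \eqref{eq:ab},
\[
\int(a_w+a_{w'})h\le2\ip{f_{w'}}{g_1}+2\ip{f_w}{g_2},\qquad g_1=P^*(b_w^\alpha f_w),\quad g_2=b_{w'}^\alpha\,Pf_{w'} .
\]
The function $g_1$ depends only on $\theta_w$, and $g_2$ only on $\theta_{w'}$. We have $\|g_1\|_1=m_w/\pi_w\le2\rho$. By H\"older's inequality, $\|g_2\|_1=\E[b_{w'}(c)^\alpha b_{w'}(c')]/\pi_{w'}\le m_{w'}/\pi_{w'}\le2\rho$. Since $Z^{-\alpha}\le\rho$,
\[
\|g_1\|_2\le Z^{-\alpha}M(4r_w)^{1/2}\le\rho e^{4K^2},\qquad\|g_2\|_2\le\|b_{w'}^\alpha\|_4\|f_{w'}\|_4\le\rho e^{4K^2}.
\]
By Lemma~\ref{lem:neutral} with $A=2\rho$, both inner products are likely to be at most $C\rho$. Together with \eqref{eq:m}, $D\le2$ and $|\xi_0|\le4$, this makes $\int(|\xi_0|+\xi_0^2)h\le C\rho$ likely.

\medskip\noindent\emph{Step 4: the other words.}
Condition on values of $\theta_w,\theta_{w'}$ with $D\le2$. Then $h$ is fixed, and Lemma~\ref{lem:neutral} applies to it with $A=2$. In this step moments are conditional, and sums run over $u\notin\{w,w'\}$. Put
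\[
X_u=\int(b_u-\pi_u)h=\pi_u\Big(\ip{f_u}h-\int h\Big),\qquad W_u=\int b_u^{1+\alpha}h=m_u\ip{f_{(1+\alpha)v_u}}h .
\]
The lemma gives $\mom{X_u}\le C\pi_u\delta$ and $\mom{W_u}\le Cm_u$. The $X_u$ are independent, and they are centered because $\E_\theta f_u(c)=1$ for each $c$. By \eqref{eq:ab}, $|\int\xi_1h|\le|\sum X_u|+\sum W_u$. So (T3) and \eqref{eq:m} yield
\[
\mom{\textstyle\int\xi_1h}\le C\delta\sqrt q\,\Big(\sum\pi_u^2\Big)^{1/2}+C\sum m_u\le C(\delta\sqrt{q\rho}+\rho).
\]

For the quadratic term, work in the Hilbert space with norm $|g|_h=(\int g^2h)^{1/2}$. By rotation invariance, $\bar a_u=\E_\theta a_u(c)=\int a_u$ does not depend on $c$. By \eqref{eq:ab},
\[
0\le\pi_u-\bar a_u\le m_u,\qquad|a_u-\bar a_u|_h\le\sqrt{2W_u}+\sqrt2\,\pi_u .
\]
Hence $\mom{\,|a_u-\bar a_u|_h}^2\le C(m_u+\pi_u^2)\le C\rho\pi_u$. Since $\xi_1=\sum(a_u-\bar a_u)-\sum(\pi_u-\bar a_u)$, (T3) gives $\mom{\,|\xi_1|_h}\le C\sqrt{q\rho}+C\rho$. So it is likely that $|\int\xi_1h|+\int\xi_1^2h\le C\epsilon_*$.

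\medskip\noindent\emph{Step 5: small partition functions.}
Fix $c$. By \eqref{eq:ab} and \eqref{eq:m}, $\sum_u\E_\theta a_u(c)\ge1-2\rho\ge3/4$ and $\sum_u\E_\theta a_u(c)^2\le4\rho$. Use independence and the inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$. With $t=1/(16\rho)$,
\[
\Pr[z(c)<1/2]\le e^{t/2}\prod_u\E_\theta e^{-ta_u(c)}\le e^{-t/4+2\rho t^2}=e^{-1/(128\rho)}\le n^{-130},
\]
because $\rho\log n\le\epsilon_0$. By Fubini's theorem and Markov's inequality, $\sigma(G)\le n^{-120}$ is likely. By \eqref{eq:Kn}, the last term of \eqref{eq:RD} is then at most $2n^{22-24}\le\rho$. With Steps 3 and 4, this shows that $|R-D|\le C\epsilon_*$ is likely.

\medskip\noindent\emph{Step 6: single words and the diagonal.}
Apply what we have proved to independent $c$ and $c'$, for which $D=1$. It gives $\log(p(w)p(w'))=\log(\pi_w\pi_{w'})\pm C\epsilon_*$ for all $w\ne w'$. For three distinct words, add the equations for $(w,w')$ and $(w,w'')$, and subtract the one for $(w',w'')$. The result is $\log p(w)=\log\pi_w\pm C\epsilon_*$.

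Finally let $w=w'$, and allow the constants to depend on $K$. Steps 1, 2 and 5 are unchanged. Step 3 is replaced by $\int|\xi_0|h\le\pi_w(\|f_w\|_2+1)\|h\|_2\le C_K\rho$. Step 4 holds for every $\theta_w$, with $A=e^{4K^2}\ge D$. So $|R-D|\le C_K\epsilon_*$ is likely, and \eqref{eq:crude} lets us take logarithms.
\end{proof}

\section{Proofs of the matrix estimates}\label{app:matrix}

Let $\Gamma_k$ be the $n\times n$ matrix with entries $Q_k(\ip{\theta_w}{\theta_{w'}})$. By (T1), it is the Gram matrix of the unit vectors $\psi_{w,k}=\sqrt{N_k}\,Q_k(\ip{\theta_w}\cdot)\in H_k$, and $f_w^{(k)}$ is a multiple of $\psi_{w,k}$. Define $F_k:L^2\to\R^n$ by $(F_kg)_w=\ip{f_w^{(k)}}g$. By Lemma~\ref{lem:degree},
\begin{equation}\label{eq:F}
\|F_k\|^2\le\frac{K^{2k}}{k!}\|\Gamma_k\| .
\end{equation}
Since $Q_2(t)=(dt^2-1)/(d-1)$, the traceless matrices $S_w=\theta_w\theta_w^\top-I/d$ have Gram matrix $(1-1/d)\Gamma_2$ in the Frobenius inner product. Thus $n\mu^2=(1-1/d)\|\Gamma_2\|$.

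\begin{proof}[Proof of Theorem~\ref{thm:det}]
The Gegenbauer recurrence is $tQ_k(t)=s_kQ_{k+1}(t)+(1-s_k)Q_{k-1}(t)$, where $s_k=\frac{k+d-2}{2k+d-2}\in[\frac12,1]$. Hence $\Gamma_{k+1}\preceq2\,\Gamma_1\circ\Gamma_k$, where $\circ$ is the entrywise product. By the Schur product theorem, $\Gamma_1\circ\Gamma_k\preceq\|\Gamma_k\|I$. So $\|\Gamma_k\|\le2^{k-1}n\mu^2$ for $k\ge2$. By \eqref{eq:F} and orthogonality, the operator $F=\sum_{k\ge2}F_k$ satisfies $\|F\|^2\le e^{2K^2}n\mu^2$.

By \eqref{eq:expand}, the matrix $E$ with entries $D-1-T_1$ equals $FP(F_1+F)^*+F_1PF^*$. Both $F_1$ and $F_1+F$ have Hilbert--Schmidt norm at most $C_K\sqrt n$. Therefore $\|E\|_F\le C_Kn\mu$.

The numbers $x$ and $E_{ww'}$ are bounded by $C_K$. So \eqref{eq:crude} and \eqref{eq:T1} give
\[
|\log D-x|\le|D-1-x|+C_K(D-1)^2\le C_K\big(|E_{ww'}|+x^2+1/d\big).
\]
Fix $w'$ and put $a=B\theta_{w'}$, so that $|a|\le1$. Then
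\[
x^2\le K^4\ip{\theta_w}a^2=K^4\Big(\frac{|a|^2}d+\big\langle\theta_w,\big(aa^\top-\tfrac{|a|^2}dI\big)\theta_w\big\rangle\Big).
\]
The root mean square of the right side over $w$ is at most $K^4(1/d+\mu)$. Hence $\log D-x$ has root mean square at most $C_K(\mu+1/d)$ over all pairs.

It remains to compare PMI with $\log D$. We have $\frac1{zz'}-1=\frac{1-z}{zz'}+\frac{1-z'}{z'}$ and $\|1-z\|_2=\zeta$. H\"older's inequality and \eqref{eq:Lp} give $|R-D|\le C_K\zeta$, and likewise $|p(w)/\pi_w-1|\le C_K\zeta$. By \eqref{eq:crude}, $|\PMI(w,w')-\log D|\le C_K\zeta$.
\end{proof}

We next use the matrix Chernoff bound \citep[Theorem 1.1]{tropp}. Let $Y$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $L$, with $\E Y=mI$. Then
\[
\Pr[\|Y\|\ge t]\le N2^{-t/L}\quad(t\ge2em),\qquad\Pr[\lambda_{\min}(Y)\le m/2]\le Ne^{-m/(8L)}.
\]
Under the prior, the unit vectors $\psi_{w,k}$ are independent with second moment matrix $I/N_k$. Here $N_1=d$ and $N_2=(d-1)(d+2)/2$. So for $d\le n$ it is likely that
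\begin{equation}\label{eq:chernoff}
\|\Gamma_1\|\le C(n/d+q),\qquad\|\Gamma_2\|\le C(n/d^2+q).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
The claimed bound is $C_K\Lambda$, where $\Lambda=n(q/d)^{3/2}+q\sqrt{n/d}\ge1$. By Lemmas~\ref{lem:Z} and~\ref{lem:D}, for $w\ne w'$,
\[
\PMI(w,w')=x+T_2-x^2/2\pm C(\delta^3+\epsilon_*).
\]
Since $\epsilon_*\le C_Kq/\sqrt{nd}$, these errors form a matrix of norm at most $C_K\Lambda$. On the diagonal, each of $\PMI$, $x$ and $T_2$ is bounded by $C_K$, by \eqref{eq:crude} and Lemma~\ref{lem:degree}. So the diagonal adds at most $C_K$ to the norm of the error.

The matrix with entries $T_2$ is $F_2P(F_1+F_2)^*+F_1PF_2^*$. By \eqref{eq:F} and \eqref{eq:chernoff}, its norm is at most $C_K\sqrt{(n/d+q)(n/d^2+q)}\le C_K\Lambda$. Next,
\[
x_{ww'}^2=y_wy_{w'}\Big(\frac{\|B\|_F^2}{d^2}+\frac{\ip{S_w}{BB^\top}}d+\frac{\ip{S_{w'}}{B^\top B}}d+\ip{S_w}{BS_{w'}B^\top}\Big).
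\]
The first term gives the rank-one correction. Since $\|BB^\top\|_F=\|B^\top B\|_F\le\sqrt d$, the second and third terms give matrices of norm at most $C_K\sqrt{n\|\Gamma_2\|/d}$. The map $S\mapsto BSB^\top$ contracts the Frobenius norm, so the fourth gives a matrix of norm at most $C_K\|\Gamma_2\|$. Both bounds are at most $C_K\Lambda$. This proves the inequality.

For the last assertion, write the approximating matrix as $U\operatorname{diag}\big(B/d,\,-\|B\|_F^2/(2d^2)\big)U^\top$ with $U=[V\ y]$. All singular values of the middle factor are of order $1/d$. The following hold with probability tending to one. By the Chernoff bound with $L=K^2d$ and $m=\sum_wy_w$, all eigenvalues of $V^\top V$ are of order $n$. By (T3), $|V^\top y|\le C_K\sqrt{qnd}=o(n)$. As $|y|^2\asymp n$, all $d+1$ eigenvalues of $U^\top U$ are of order $n$. So the approximating matrix has rank $d+1$, and its nonzero singular values are of order $n/d$. Since $\Lambda=o(n/d)$, Weyl's inequality completes the proof.
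\end{proof}

\section{Proofs of optimality}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $s=\ip{v_w}{v_{w'}}/d$. For this process, $D=\frac12+\frac12M(|v_w+v_{w'}|)/M(K\sqrt d)^2$. By \eqref{eq:M}, the ratio equals $\exp(s\pm CK^4/d)$. The hypothesis on $\rho$ gives $\epsilon_*=o(K^4\log n/d)$. So by Lemma~\ref{lem:Z}, uniformly over $w\ne w'$,
\[
\PMI(w,w')-\frac{\ip{v_w}{B'v_{w'}}}d=\ell+\log\cosh\frac s2+o\Big(\frac{K^4\log n}d\Big),\qquad\ell=\frac s2-\frac{\ip{v_w}{B'v_{w'}}}d .
\]
Let $t=\sqrt{\log n/(8d)}$, which tends to zero. The density of $\ip{\theta_w}{\theta_{w'}}$ at $a$ is of order $\sqrt d\,(1-a^2)^{(d-3)/2}$, which is at least $\sqrt d\,e^{-da^2}$ for $a^2\le1/2$. So $|\ip{\theta_w}{\theta_{w'}}|\in[t,t+d^{-1/2}]$ has probability $\Omega(n^{-1/4})$. Negating $\theta_{w'}$ preserves this event and negates $\ell$. Hence requiring also $\ell\ge0$ loses at most a factor of two.

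Among $\lfloor n/2\rfloor$ disjoint pairs of words, some pair has both properties with probability tending to one. For that pair $K^2t\le|s|\le1$, so $\ell+\log\cosh(s/2)\ge s^2/10\ge K^4\log n/(80d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Here $K^2\ge\log n\to\infty$ and $\delta\to0$. Let $w$ be a longest word, so that $\pi_w\ge1/n$, and let $v=v_w$. By (T2), with probability tending to one, $|\ip v{v_u}|\le e\delta d=o(d)$ for all $u\ne w$. Work on this event.

Choose $\gamma\in(0,1/2)$ with $e^{-2\gamma}>\sqrt{2/\beta-1}$. Suppose, for a contradiction, that all errors in \eqref{eq:pair} and \eqref{eq:single} are at most $\gamma$. Let $g(c)=p(w\mid c)$, and let $\E_w$ denote expectation under the density $g/p(w)$. By \eqref{eq:M}, $p(w)=e^{\pm(\gamma+o(1))}\pi_w$, and
\begin{equation}\label{eq:low}
\E_w[1-g]=\sum_{u\ne w}\frac{p(w,u)}{p(w)}\ge e^{-2\gamma-o(1)}(1-\pi_w).
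\end{equation}

We now bound the same quantity from above. Let $\bar v(c)=\sum_up(u\mid c)v_u$, so that the Euclidean gradient of $g$ is $g\,(v-\bar v)$. The function $\ip vc$ has spherical gradient $v-\ip vc\,c$ and spherical Laplacian $-(d-1)\ip vc$. Integration by parts on the sphere gives
\begin{equation}\label{eq:ibp}
\E_w\ip v{v-\bar v}=(d-1)\,\E_w\ip vc+\E_w\big[\ip vc\ip{v-\bar v}c\big].
\end{equation}
We estimate the three terms in turn.
\begin{itemize}
\item Since $v-\bar v=\sum_{u\ne w}p(u\mid c)(v-v_u)$, the left side is $(1+o(1))K^2d\,\E_w[1-g]$.
\item Since $g\le1$, Jensen's inequality and \eqref{eq:M} give $t\,\E_w\ip vc\le t^2K^2/2+\log(1/p(w))$ for all $t>0$. Hence $\E_w\ip vc\le K\sqrt{2\log(1/p(w))}$.
\item The last term is at most $2\E_w\max_u\ip{v_u}c^2$. By \eqref{eq:M} and a union bound, the event $\max_u|\ip{v_u}c|>t$ has probability at most $2ne^{-t^2/(2K^2)}/p(w)$ under $\E_w$. As $p(w)=\Omega(1/n)$, this term is $O(K^2\log n)=o(K^2d)$.
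\end{itemize}
Dividing \eqref{eq:ibp} by $K^2d$ and using \eqref{eq:low}, we obtain
\[
e^{-2\gamma}(1-\pi_w)\le\frac{\sqrt{2\log(1/p(w))}}K+o(1).
\]

Suppose first that $\pi_w\le1/K$. By \eqref{eq:single}, $\log(1/p(w))\le\log Z-K^2/2+\gamma\le K^2(1/\beta-1/2)+\gamma$. So $e^{-2\gamma}\le\sqrt{2/\beta-1}+o(1)$, which contradicts the choice of $\gamma$ for large $n$.

Suppose instead that $\pi_w>1/K$. Then the right side is $o(1)$. So $\pi_w=1-o(1)$, and $p(w)\ge e^{-\gamma}-o(1)>1/2$. But for any $u\ne w$ we have $g(c)\le(1+e^{\ip{v_u-v}c})^{-1}$, and this bound has mean $1/2$ by the symmetry $c\mapsto-c$. Hence $p(w)\le1/2$, again a contradiction.
\end{proof}

\end{document}
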